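# HeavyGuardian in Random Order: Exponential Error Tails and an ℓ₂ Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HeavyGuardian counts the hot items of a data stream in $w$ buckets of $\lambda$ cells. Its published error bound assumes that the hot items already own their cells, and it decreases only like $1/t$ in the error $t$. We analyze the unmodified algorithm on streams with arbitrary frequencies in uniformly random order. We assume fully random hashing, full item IDs, and tie-breaking that ignores IDs, and we treat $\lambda$ and the decay base as constants. On the event that the hot items keep their cells, we replace the $1/t$ tail by an exponential one. We then remove that hypothesis. For $\lambda\ge2$, an item of frequency $f$ is underestimated by $t$ or more with probability $O(\mu^{\lambda-1})+2\exp(-\Omega(t/(1+\nu)))$. Here $\nu$ and $\mu$ are the first and second moments, per bucket, of the other frequencies, capped at $f$ and divided by $f$. Thus HeavyGuardian has a per-item ℓ₂ heavy hitter guarantee. For Zipfian streams we prove matching lower bounds on average over a block of ranks. They cover all error sizes when the skewness exceeds 1, and an explicit range when it lies in $(1/2,1]$.

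## 1. INTRODUCTION

### 1.1 Background and Motivation

Many stream processing tasks come down to counting a few hot items accurately among many cold ones. HeavyGuardian [1] hashes each item to one of $w$ buckets of $\lambda$ cells. An item that finds no room decrements the smallest counter $C$ of its bucket with probability $b^{-C}$, where $b>1$.

The main theorem of [1] (Theorem 2 there) concerns the item of rank $i$ in a Zipfian stream with $M$ distinct items. Write $D=f_i-\hat f_i$ for its error. The bound is

$$\Pr\{D\ge t\}\le\frac1{2t}\left[f_i-\sqrt{f_i^2-\frac{4P_{weak}W}{b-1}}\right],\qquad W=\frac1w\sum_{j>i}f_j, \tag{1}$$

where $P_{weak}$ is the probability that exactly $\lambda-1$ hotter items share the bucket. The inequality signs are printed reversed in [1], and (1) is the form that its Markov argument aims at.

This bound has three shortcomings. 1) It assumes that the hottest items own the cells, so it does not tell us whether a hot item is recorded at all. 2) Its derivation postulates that decay attempts are spread evenly over the counter values. 3) Its tail is only $1/t$.

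### 1.2 Our Proposed Analysis

Fix an item $e$ of frequency $f$. Call the other items its *rivals*, and let $x_j=f_j/f$ for a rival $j$. Our bounds use two parameters:

$$\nu=\frac1w\sum_{j\ne e}\min(1,x_j),\qquad \mu=\frac1w\sum_{j\ne e}\min(1,x_j)^2 . \tag{2}$$

For Zipfian skewness $\alpha>1/2$ and rank $\lambda\le i\le\min(w,M/2)$, we have $\mu=\Theta(i/w)$. The right side of (1), when defined, is then $\Theta(\mu^{\lambda-1}\nu/t)$.

The key idea is that *a cell with counter 1 shields every cell with a larger counter*. So $e$ only has to reach counter 2 and gain a small lead before $\lambda-1$ rivals reach counter 2. Reaching 2 takes two nearby occurrences, which happen at a rate proportional to the square of the frequency. The race is therefore decided by $\mu$, even when cold items make up almost all of the bucket's traffic.

**Table 1: Bounds on the probability of an error of at least $t$, up to constants.**

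| Setting | [1], Zipfian | This paper, any frequencies in random order |
|---|---|---|
| Hot items keep their cells | $\mu^{\lambda-1}\nu/t$ | $\mu^{\lambda-1}\min(1,\nu)\exp(-\Omega(t))$ |
| No such hypothesis | none | $\nu^\lambda$ |
| No such hypothesis, $\lambda\ge2$ | none | $\mu^{\lambda-1}+\exp(-\Omega(t/(1+\nu)))$ |

In the first row we bound the joint probability that the hypothesis holds and the error is at least $t$.

### 1.3 Main Contributions

All results are for the random-order model of Section 3.2.

1. We prove an exponential tail under the hypothesis of [1], and we bound the probability of any error at all without it (Theorem 1).
2. For $\lambda\ge2$, we prove an error bound that needs neither that hypothesis nor a Zipfian law (Theorem 2). It yields an ℓ₂ guarantee (Corollary 1).
3. We prove rank-averaged Zipfian lower bounds that match the last two rows of Table 1 in stated ranges (Theorem 3). They also show that (1) is false without its hypothesis.

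## 2. BACKGROUND

### 2.1 Exponential Decay

HeavyKeeper [2] applies exponential decay with one cell per bucket. Its bound for one array is $N/((b-1)wft)$, where $N$ is the stream length, and it also assumes that the item holds its cell. Cuckoo Heavy Keeper [3] bounds the probability that an item is admitted, but the bound is informative only when $f$ exceeds the average load of a bucket. Ben Mazziane et al. [4] find the limiting behavior of the one-cell buckets of Elastic Sketch on i.i.d. streams. That work is the closest to ours in approach, but it treats another eviction rule and infinitely long streams.

### 2.2 Frequency Estimation in Arbitrary Order

Let $F_p^{(k)}$ be the sum of the $p$-th powers of all but the $k$ largest frequencies, with $k\le w$. With $O(w)$ counters, Misra–Gries [5] and Space-Saving [6] have error $O(F_1^{(k)}/w)$ [7]. The Count sketch [8] has error $O((F_2^{(k)}/w)^{1/2})$ with constant probability. These bounds hold in every order. In random order, for items above the Count sketch's error level, we obtain $O(1+F_1^{(k)}/(wf))$.

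### 2.3 Heavy Hitter Detection in Random Order

On i.i.d. Zipfian streams with $\alpha<1$, randomized admission [9] identifies the top items with $O(M^{(1-\alpha)/(1+\alpha)})$ counters. Braverman, Garg and Woodruff [10] and Velusamy and Yu [11] design algorithms for ℓ₂ heavy hitters in random and partially random order. We do not improve their space bounds; our subject is the counting error of HeavyGuardian. The observation that adjacent repeats sample items by squared frequency is used by Jayaram, Woodruff and Zhou [12]. We are not aware of an earlier ℓ₂ guarantee for HeavyGuardian.

## 3. THE HEAVYGUARDIAN ALGORITHM

### 3.1 Data Structure and Operations

We study the heavy part of the basic version. Each cell holds an ID and a counter. An arrival is handled in its bucket as follows.

*Case 1 (hit):* The item is stored. Its counter grows by 1.

*Case 2:* The item is not stored and a cell is empty. It takes that cell with counter 1.

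*Case 3 (miss):* Otherwise, a cell with the smallest counter $C$ is chosen. Each arrival carries an independent *coin*, uniform in $[0,1]$. If the coin is at most $b^{-C}$, the chosen counter is *decayed* by 1. If it reaches 0, the arriving item takes the cell with counter 1.

We let $\hat f$ be the final counter of $e$, or 0 if $e$ is not stored. The *deficit* of an item is its number of arrivals so far minus its counter. By the three cases, the deficit starts at 0 and never decreases; compare [1, Theorem 1]. Its final value for $e$ is $D=f-\hat f$.

### 3.2 The Stream Model

We assume the following throughout.

- The frequencies are arbitrary positive integers, and the order is uniformly random.
- Hash values are independent and uniform, and full IDs are stored.
- The choice among tied or empty cells ignores IDs. It may depend on independent random bits and on which cells were incremented, decayed or filled at earlier arrivals. Choosing the lowest index and choosing uniformly both qualify.

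Some assumption on the order is necessary. Suppose many more than $\lambda w$ items of frequency at least $2\log_bN$ arrive first, in blocks. In a bucket that receives $\lambda$ of them, no decay ever succeeds, with probability at least $1-1/N$. Even the hottest item is then lost.

The letters $K$ and $c$ denote large and small positive constants, which may change from line to line. They depend only on $\lambda$ and $b$, and also on $\alpha$ in Zipfian statements. We write $\beta=b/(b-1)$.

## 4. MATHEMATICAL ANALYSIS

We first strengthen (1) under its own hypothesis, and then prove the main bound without it.

### 4.1 Exact Counts and Items That Keep Their Cells

Let $\mathcal A$ be the event that $e$, and every strictly hotter item in its bucket, is stored from its first arrival to the end. The proof in [1] assumes this of its hot items.

**THEOREM 1.** *For every $\lambda\ge1$ and $t\ge1$:*

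*(a)* $\Pr\{D\ge1\}\le(40\beta\nu)^\lambda$.

*(b)* $\Pr\{\mathcal A\text{ and }D\ge t\}\le K\mu^{\lambda-1}\min(1,\nu)\exp(-ct)$.

PROOF. **Step 1: the first loss.** Generate the order by independent uniform times in $[0,1]$. Condition on the times $u_1<\dots<u_f$ of $e$, and put $u_{f+1}=1$. We define two events for a rival.

- It *strikes* if, for some $d\ge1$, it arrives in $(u_d,u_{d+1})$ with a coin at most $b^{-d}$.
- It *keeps pace from $m$* if, for some $m\le d\le f$, it arrives at least $d$ times before $u_{d+1}$.

For rival $j$, let $s_j$ and $p_{j,m}$ be the conditional probabilities of these events. Then

$$s_j\le f_j\sum_{d\ge1}b^{-d}(u_{d+1}-u_d),\qquad p_{j,m}\le\sum_{d\ge m}\binom{f_j}{d}u_{d+1}^d .$$

We have $E\,u_{d+1}^q=\prod_{i=1}^q\frac{d+i}{f+i}$, and each spacing is distributed as $u_1$. So in $L^\lambda$ norm,

$$\|u_{d+1}-u_d\|\le\lambda/f,\qquad \|u_{d+1}^d\|\le(2\lambda d/f)^d .$$

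Since $\binom{f_j}d\le(3f_j/d)^d$, we get $\|p_{j,m}\|\le\sum_{d\ge m}(6\lambda x_j)^d$. Both probabilities are also at most 1, and hence

$$\|s_j\|\le\lambda\beta\min(1,x_j),\qquad \|p_{j,m}\|\le\big(12\lambda\min(1,x_j)\big)^m. \tag{3}$$

The deficit of $e$ first becomes positive in one of two ways.

*Case 1:* The first arrival of $e$ is rejected. Then $\lambda$ stored rivals keep pace from 1.

*Case 2:* The item $e$ is decayed in some $(u_d,u_{d+1})$ while its counter equals $d$. Then $\lambda-1$ stored rivals keep pace from $d$, and a further rival strikes.

Given the $u_d$, different rivals have independent hash values, times and coins. By (3) and Minkowski's inequality,

$$\Pr\{D\ge1\}\le\frac1{\lambda!}E\Big(\frac1w\sum_j(s_j+p_{j,1})\Big)^\lambda\le\frac{(13\lambda\beta\nu)^\lambda}{\lambda!}\le(40\beta\nu)^\lambda .$$

This proves (a).

Let $\mathcal E$ be the event that Case 2 occurs with $d\ge2$. It contains $\mathcal A\cap\{D\ge1\}$. By (3) and the inequalities of Hölder and Minkowski,

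$$\Pr\{\mathcal E\}\le E\Big[\Big(\frac1w\sum_jp_{j,2}\Big)^{\lambda-1}\min\Big(1,\frac1w\sum_js_j\Big)\Big]\le K\mu^{\lambda-1}\min(1,\nu). \tag{4}$$

**Step 2: long bursts end in eviction.** From now on we condition only on the hash values and the past. A *burst* is a maximal sequence of decays of $e$ with no arrival of $e$ between them. Consider the moment just after the first decay of a burst, and suppose $\mathcal A$ is not yet violated.

The counter $C\ge1$ of $e$ is now the unique minimum. Until $e$ arrives or is evicted, the stored set is fixed and every miss targets $e$. Let $n$ be the number of arrivals of currently unstored items before $e$ next arrives or the stream ends. It is independent of the future coins.

Let $S_i$ be the number of misses needed for $i$ further decays. It is a sum of independent geometric variables with means $b^C,\dots,b^{C-i+1}$. The first summand takes each value with probability at most $b^{-C}$. Let $J$ be the number of further decays in this burst. Conditioning on $n$ and the other summands gives, for $1\le i\le C$,

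$$\Pr\{J\ge i,\ e\text{ survives the burst}\}=\Pr\{S_i\le n<S_C\}\le b^{-C}E(S_C-S_i)\le\beta b^{-i}. \tag{5}$$

**Step 3: there are few bursts.** At the same moment, suppose also that the deficit is below $f/4$. Let $\mathcal I$ be the event that another burst begins later with $\mathcal A$ still not violated. We claim that $\Pr\{\mathcal I\}\le1-c$.

Let $\rho$ be the number of unseen occurrences of $e$. Let $R$ be the number of unseen occurrences of rivals in the bucket with $f_j\le f$. Only these can decay $e$ without violating $\mathcal A$. Put $\gamma=Rb^{-C}/(\rho+1)$, and let $\gamma_0$ be a large constant.

*Case 1: $\gamma\le\gamma_0$.* The unseen occurrences of $e$ cut the future into gaps $g=0,\dots,\rho$. Each gap contains $R/(\rho+1)$ of the $R$ occurrences on average. The event $\mathcal I$ fails if, for every $g$, none of those in gap $g$ has a coin at most $b^{-C-g}$. We have $1-x\ge\exp(-\beta x)$ for $0\le x\le1/b$. By Jensen's inequality, $\mathcal I$ therefore fails with probability at least $\exp(-\beta^2\gamma_0)$.

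*Case 2: $\gamma>\gamma_0$.* Unstored items have $R'\ge R-\lambda f$ unseen occurrences. Since $C+\rho>3f/4$, one of $C$ and $\rho$ exceeds $3f/8$, and so $\lambda fb^{-C}/(\rho+1)\le K$. Put $m=\lceil2\beta b^C\rceil$. For $\gamma_0$ large enough, $R'\ge2m(\rho+1)$. Then $\Pr\{n<m\}\le\rho m/(R'+1)\le1/2$. Markov's inequality gives $\Pr\{S_C\le m\}\ge1/2$. Hence $e$ is evicted in this burst with probability at least $1/4$, and the claim follows.

By the claim and (5), there is a constant $\theta>1$ such that

$$E[\theta^{1+J};\ \mathcal I]\le1-c/2,\qquad E[\theta^{1+J};\ e\text{ survives the burst}]\le K .$$

Only the first inequality needs the deficit to be below $f/4$.

We may assume $t\le f$. On $\mathcal A\cap\{D\ge t\}$, let burst $\ell$ be the first that ends with deficit at least $t/4$. Apply the first inequality to bursts $1,\dots,\ell-1$ and the second to burst $\ell$. This gives

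$$\Pr\{\mathcal A,\ D\ge t\mid\mathcal E\}\le\sum_{\ell\ge1}K(1-c/2)^{\ell-1}\theta^{-t/4}.$$

Together with (4), this proves (b). □

### 4.2 The Unconditional Error Bound of the Heavy Part

When $\nu$ is large, Theorem 1(a) is vacuous, and $e$ may be evicted many times before it settles. Our main theorem covers this case.

**THEOREM 2.** *Let $\lambda\ge2$. In the model of Section 3.2, for every item $e$ and every $t\ge1$,*

$$\Pr\{f-\hat f\ge t\}\le K\mu^{\lambda-1}+2\exp\left(-\frac{t}{256\,b\lambda(\nu+2\lambda)}\right). \tag{6}$$

PROOF. We may assume $t\le f$, $f\ge4$ and $\mu\le1$, since otherwise (6) is trivial.

A rival in the bucket of $e$ is *large* if $x_j>1/(4\lambda)$, and *small* otherwise. The *principal* items are $e$ and the large rivals. Until Step 6 we fix the hash values and the tie-breaking bits, and we assume that there are $h\le\lambda-2$ large rivals. Put

$$r=\lambda-1-h\ge1,\qquad V=\sum_{j\text{ small}}x_j,\qquad \Phi=\sum_{Q}\prod_{j\in Q}x_j^2,$$

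where $Q$ runs over the sets of $r$ small rivals.

Generate the order by giving each occurrence an independent exponential time with mean $f$. An item with $y$ unseen occurrences then arrives at rate $y/f$. Let $T^*$ be the time of the $\lceil f/2\rceil$-th arrival of $e$. Before $T^*$, the rate of $e$ lies in $[1/2,1]$. Let $\sigma$ be the first time by which $r$ distinct small rivals have reached counter 2, with $\sigma=\infty$ if this never happens.

**Step 1: certifying that $e$ has settled.** We define two notions together, in time order. An occurrence is *open* if it belongs to a small rival or to a principal item that is not yet certified. A principal item becomes *certified* when two consecutive open arrivals belong to it and the first has a coin at most $1/b$.

Before $\sigma$, at most $(r-1)+(h+1)=\lambda-1$ items have reached counter 2. So some cell is empty or has counter 1, and no counter above 1 is decayed.

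It follows by induction that an item certified before $\sigma$ has counter at least 2 from then until $\sigma$. Indeed, the first of its two arrivals leaves it stored. The arrivals between the two belong to certified items, so they are hits. The second arrival is therefore a hit.

Let $T_0$ be the earlier of $T^*$ and the certification of $e$. Give each arrival of $e$ an extra independent fair bit. Let $T$ be the earlier of $T^*$ and the first arrival of $e$ after $T_0$ whose bit is 1.

The *outline* of the stream consists of all arrival times in the bucket, their coins and bits, and the IDs of the principal arrivals. It determines $T$. Given the outline, the small IDs are arranged uniformly at random over the small positions.

**Step 2: $T$ comes quickly.** We show that for every stopping time $s$,

$$E[(T-s)^+\mid\text{history up to }s]\le A:=16b\lambda(V+\lambda). \tag{7}$$

From time $s$, run consecutive trials until $T_0$ is reached. A trial ends at its second open arrival or at a certification, whichever comes first.

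At the start of a trial, let $R$ be the number of unseen open occurrences. Let $y$ be the largest number of them that belong to one principal item. Then $y>f/2\ge2$ and $R\le fV+\lambda y$.

The trial has expected duration at most $2f/(R-1)$. It contains a certification with probability at least $y(y-1)/(bR(R-1))$. The ratio of these two bounds is

$$\frac{2bfR}{y(y-1)}\le 4bf\Big(\frac{fV}{y^2}+\frac\lambda y\Big)\le16bV+8b\lambda .$$

There are at most $\lambda-1$ certifications. Summing over trials, the expected time to reach $T_0$ is at most $(\lambda-1)(16bV+8b\lambda)$. After $T_0$, arrivals of $e$ with bit 1 have rate at least $1/4$ until $T^*$. This adds at most 4 and proves (7).

Now let $P$ count any class of arrivals whose rate never exceeds $a$. Then

$$E\binom{P(T)}{m}\le(aA)^m\qquad(m\ge0). \tag{8}$$

This is Khas'minskii's argument [13]. Group the $m$-sets of counted arrivals in $(s,T]$ by their first member. By (7), the conditional expected number of possible first members is at most $aA$. Induction on $m$, applied at the time of the first member, gives (8).

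Let $n_e(T)$ be the number of arrivals of $e$ up to $T$. With $a=1$, (8) gives $E(1+\frac1{2A})^{n_e(T)}\le2$. Hence

$$\Pr\{n_e(T)\ge t/4\}\le2\exp(-t/(16A)). \tag{9}$$

**Step 3: small rivals are slow.** We show that

$$\Pr\{\sigma\le T\}\le K\Phi. \tag{10}$$

*Case 1: $V<1$.* Here $A\le K$. If $\sigma\le T$, then $r$ small rivals have each arrived twice by time $T$. By (8) with $a=2r/f$, any fixed $2r$ occurrences all arrive by $T$ with probability at most $(2rA/f)^{2r}$. There are at most $f^{2r}\Phi$ choices for these occurrences, which gives (10).

*Case 2: $V\ge1$.* Condition on the outline. Number the $fV$ small positions in time order, and let $n$ of them lie at or before $T$. Fix distinct small rivals $j_1,\dots,j_r$, small positions $q_1<\dots<q_r\le n$, and cells $z_1,\dots,z_r$. Let $\mathcal G$ be the event that, for each $i$, the item $j_i$ is the $i$-th small rival to reach counter 2, and it first does so at position $q_i$ in cell $z_i$.

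Reveal all positions of $j_1$, then all positions of $j_2$, and so on. Just before revealing $j_i$, run the algorithm on a modified stream in which every unrevealed small position carries its own new ID.

On $\mathcal G$, no unrevealed position before $q_i$ is a hit in the true run. Since tie-breaking ignores IDs, the two runs then make the same cell updates before $q_i$.

Let $q_i'$ be the position that last filled cell $z_i$ before $q_i$ in the modified run. It is determined by what has been revealed. The event $\mathcal G$ requires that $q_i'$ and $q_i$ be unrevealed small positions and that both carry $j_i$. At least $fV-f/4\ge3fV/4$ small positions are unrevealed. So this requirement has conditional probability at most

$$\Big(\frac{f_{j_i}}{3fV/4}\Big)^2\le\frac{2x_{j_i}^2}{V^2}.$$

Multiplying over $i$ and summing over all choices,

$$\Pr\{\sigma\le T\mid\text{outline}\}\le\binom nr\,r!\,(2\lambda/V^2)^r\,\Phi .$$

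By (8), $E\binom nr\le(VA)^r$. Since $A/V\le K$, (10) follows.

**Step 4: $e$ keeps its lead.** Let $\mathcal B$ be the event that $\sigma\le T_0$ or that $e$ is decayed during $(T_0,T^*]$. We show that

$$\Pr\{\mathcal B\}\le\Pr\{\sigma\le T\}. \tag{11}$$

By Step 1, $\mathcal B$ does not occur if $\sigma>T^*$. Suppose $T_0<\sigma\le T^*$, and let $d$ be the number of arrivals of $e$ in $(T_0,\sigma]$. By Step 1, $e$ is not decayed in this interval, and its counter at time $\sigma$ is at least $2+d$.

Let $G$ be the $r$-th largest counter of a stored small rival, or 0 if fewer than $r$ are stored. At time $\sigma$ we have $G\le2$. Counting from $\sigma$, let $X$ be the number of hits on small rivals and $Y$ the number of arrivals of $e$. Then $G\le2+X$ at all later times.

A full bucket that contains $e$ contains at least $r$ small rivals. So $e$ can be decayed only when $G$ is at least its counter. The first such decay therefore requires $X-Y\ge d$.

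The process $X$ has rate at most $\lambda\cdot\frac1{4\lambda}=\frac14$, and $Y$ has rate at least $\frac12$ before $T^*$. Thus $2^{X-Y}$, stopped at $T^*$, is a supermartingale. It reaches $2^d$ with probability at most $2^{-d}$. Therefore

$$\Pr\{\mathcal B\}\le\Pr\{\sigma\le T_0\}+E[2^{-d};\ T_0<\sigma\le T^*].$$

The right side equals $\Pr\{\sigma\le T\}$, because $2^{-d}$ is the probability that the $d$ fair bits are all 0. This proves (11).

**Step 5: the rest of the stream.** Suppose that $\mathcal B$ fails and $n_e(T)<t/4$. Then the deficit is below $t/4\le f/4$ at time $T_0$, and it does not change up to $T^*$. At $T^*$ the counter of $e$ exceeds $f/4$, which is more than the total frequency of any small rival. So $e$ is never decayed again, and $D<t$. By (9)–(11),

$$\Pr\{D\ge t\mid\text{hash values}\}\le K\Phi+2\exp(-t/(16A)). \tag{12}$$

**Step 6: averaging over the hash.** At most $16\lambda^2\mu w$ rivals in the stream have $x_j>1/(4\lambda)$. Hence $\Pr\{h\ge m\}\le(16\lambda^2\mu)^m$. The other rivals are hashed independently of these, so $E[\Phi\mid h]\le\mu^{\lambda-1-h}$. The event $h\ge\lambda-1$ and the first term of (12) thus contribute at most $K\mu^{\lambda-1}$ in total.

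Bennett's inequality [14] implies that a sum of independent centered variables, each at most 1 and with total variance at most $v$, exceeds $s$ with probability at most $(3v/s)^s$. The sum $V$ has mean at most $\nu$ and variance at most $\mu$. So $\Pr\{V>\nu+\lambda\}\le(3\mu/\lambda)^\lambda\le K\mu^{\lambda-1}$. Outside this event $A\le16b\lambda(\nu+2\lambda)$, and (6) follows. □

## 5. APPLYING THE BOUND

### 5.1 Frequency Estimation

**COROLLARY 1.** *Let $\lambda\ge2$, $k\ge1$ and $0<\delta<1/2$. Suppose that*

$$w\ge K\delta^{-1/(\lambda-1)}\big(k+F_2^{(k)}/f^2\big).$$

*Then, with probability at least $1-\delta$,*

$$0\le f-\hat f\le K\Big(1+\frac{F_1^{(k)}}{wf}\Big)\ln\frac1\delta .$$

PROOF. By (2), $\mu\le(k+F_2^{(k)}/f^2)/w$ and $\nu\le(k+F_1^{(k)}/f)/w$. Substitute these into (6). □

Fix $\delta$. Apart from the additive constant, this error is smaller than the Space-Saving bound by a factor of order $f$. It is also at most of the order of the Count sketch bound, because $F_1^{(k)}\le F_2^{(k)}\le wf^2$.

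### 5.2 Heavy Hitter Detection

Let $e$ be an ℓ₂ heavy hitter, meaning $f^2\ge F_2^{(k)}/k$. Fix $\epsilon$ and $\delta$. By Corollary 1, $O(k)$ buckets give $\hat f\ge(1-\epsilon)f-O(1)$ with probability at least $1-\delta$. This is a guarantee for each such item separately. On Zipfian streams with $\alpha>1/2$, it covers rank $i$ with $O(i)$ buckets, whatever the value of $M$.

## 6. EVALUATION OF TIGHTNESS

We evaluate the upper bounds by proving lower bounds.

**DEFINITION 6.1.** *A Zipfian stream has frequencies $f_j=\lfloor Fj^{-\alpha}\rfloor$ for $1\le j\le M$, where $F\ge M^\alpha$. Let $\alpha>1/2$ and $\lambda<k\le\min(w,M/4)$. For the block of ranks $I=\{k+1,\dots,2k\}$, put*

$$\bar P(t)=\frac1k\sum_{i\in I}\Pr\{f_i-\hat f_i\ge t\}.$$

In this section $f$, $\mu$ and $\nu$ refer to rank $2k$. Their values for the other ranks in $I$ differ by constant factors. In particular, $f\le f_i\le\kappa f$ for $i\in I$, where $\kappa=2^{\alpha+1}$. Summing (2) gives $\mu=\Theta(k/w)$. It also gives $\nu=\Theta(k/w)$ for $\alpha>1$, and $\nu=\Theta(k^\alpha M^{1-\alpha}/w)$ for $\alpha<1$.

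**THEOREM 3.** *In this setting, let $\lambda\ge1$ and let $t$ be a positive integer.*

*(a) If $t\le f$, then $\bar P(t)\ge c(k/w)^\lambda$.*

*(b) If $\nu\ge K$ and $t\le\min(f/8,\Delta)$, then $\bar P(t)\ge c(k/w)^{\lambda-1}$. Here*

$$\Delta=\exp\Big(\frac{\ln^2\nu}{2\ln b}-K\ln\nu\Big).$$

*(c) If $\nu\ge K$ and $t\le f/8$, and ties are broken by lowest index or uniformly, then $\bar P(t)\ge c\exp(-Kt/\nu)$.*

PROOF. **(a)** In expectation, at least $ck(k/w)^\lambda$ buckets receive exactly $\lambda+1$ items of $I$. Each such bucket ends without one of these items, and that item has error at least $f$.

**Setup for (b) and (c).** Every $x_j$ is at least $1/f$, so $f\ge\nu/\mu\ge c\nu$. Call the ranks above $2k$ the *tail*. The total tail frequency in a bucket, divided by $f$, has mean at least $\nu-2$ and variance at most $\nu$. So it is at least $\nu/2$ with probability at least $1/2$. We then call the bucket *loaded*.

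Use exponential times with mean $f$. A loaded bucket is *busy* while at least half of its tail occurrences are unseen. While it is busy, unstored tail items arrive at rate at least $\nu/4-\lambda\ge\nu/5$. By a Chernoff bound, it stays busy until time $f/2$, except with probability $\exp(-cf)$.

**(b)** In expectation, at least $ck(k/w)^{\lambda-1}$ buckets are loaded and receive exactly $\lambda$ items of $I$ and no item of rank at most $k$. Fix such a bucket. Put $L=\lfloor\log_b\nu\rfloor$ and $s=2(t+L)\le f/2$.

Let $m$ be the smallest counter once the bucket is full. It starts at 1. It rises only at a hit on a unique smallest cell, so it rises at rate at most $\kappa$. While the bucket is busy and $m\ge2$, it falls at rate at least $\nu b^{-m}/5$. Define the gambler's ruin function

$$g(m)=\sum_{i=1}^{m-1}\prod_{l=2}^{i}\frac{\nu b^{-l}}{5\kappa}.$$

Then $g(1)=0$, $g(2)=1$, and $g(m)$ is a supermartingale while $m\ge2$ and the bucket is busy. Each excursion from 2 thus reaches $L$ during the busy period with probability at most $1/g(L)$. The expected number of excursions by time $s$ is at most $\kappa s$.

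The last term of $g(L)$ gives $\ln g(L)\ge\ln^2\nu/(2\ln b)-O(\ln\nu)$. So $\kappa s/g(L)\le1/4$ when the constants $K$ are large.

Each of the $\lambda$ items of $I$ has at least $1.5(t+L)$ expected arrivals by time $s$. By Chebyshev's inequality, all of them have at least $t+L$ arrivals with probability tending to 1 as $\nu$ grows. With probability at least $1/2$, this holds and $m<L$ at time $s$. One of the $\lambda$ items then has counter below $L$, and so has deficit at least $t$. Deficits never decrease, which proves (b).

**(c)** Fix an item of $I$ and suppose its bucket is loaded. The probability that the item arrives while the bucket is busy and not yet full is at most $5\lambda\kappa/\nu\le1/2$. Once the bucket is full, the item can enter only by replacement.

While the item has counter 1, each miss chooses its cell with probability at least $1/\lambda$. For the lowest-index rule, this holds because its cell was chosen when it entered, and no other counter can fall to 1 in the meantime. While the bucket is busy, the item is therefore evicted at rate at least $\nu/(5b\lambda)$ and hit at rate at most $\kappa$. So each stay at counter 1 ends in a hit during the busy period with probability at most $p=5b\lambda\kappa/\nu$.

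Except with probability $2\exp(-cf)$, the bucket is still busy at time $f/2$ and the item has arrived $t+1$ times by then. If none of these $t+1$ arrivals is a hit, its deficit is at least $t$. This has probability at least

$$\tfrac12(1-p)^t-2\exp(-cf)\ge\tfrac14\exp(-2pt),$$

since $t\le f/8$, $f\ge c\nu$ and $\nu$ is large. □

**COROLLARY 2.** *In the setting of Definition 6.1, let $\lambda\ge2$, and break ties by lowest index or uniformly.*

1. *If $\alpha>1$, then $\bar P(t)=\Theta((k/w)^\lambda)$ for all integers $1\le t\le f$.*
2. *If $1/2<\alpha\le1$ and $\nu\ge K$, then for all integers $1\le t\le\min(f/8,\Delta)$,*

$$c\big[(k/w)^{\lambda-1}+\exp(-Kt/\nu)\big]\le\bar P(t)\le K\big[(k/w)^{\lambda-1}+\exp(-ct/\nu)\big].$$

PROOF. Combine Theorem 3 with Theorems 1(a) and 2. □

**Analysis:** If $\nu$ is at least a fixed positive power of $N$, then $\Delta>N$ for large $N$, and the restriction $t\le\Delta$ disappears. The lower bounds exceed the right side of (1) by a factor of order $t$ in the first case, and of order at least $t/\nu$ in the second. So (1) does not hold without its hypothesis. Taking $\lambda=1$ in Theorem 3(b) shows that Corollary 1 needs a second cell.

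## 7. CONCLUSION

On random-order streams, HeavyGuardian has an exponential error tail on the event that its hot items keep their cells. With at least two cells per bucket, it also has an unconditional bound governed by the second moment of the competing frequencies. For Zipfian streams, the unconditional bounds are tight up to constants in the ranges of Corollary 2.

The constants are not optimized, and we do not analyze fingerprints or the light part. We have no matching lower bound for $\alpha\le1/2$. For $1/2<\alpha\le1$, tightness remains open when $\nu$ is bounded or $t>\Delta$.
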